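# Amortized Weighted Model Integration: Compilation and a Conditional Dichotomy for Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted model integration (WMI) is expensive, so one would like to pay for it once and then answer many queries cheaply. Message passing offers this on trees, for queries about one variable or two adjacent ones, and each query still scans a message that may have superpolynomial size. We classify the query patterns that can be amortized. We consider SMT(LRA) models with bounded domains and nonnegative piecewise polynomial weights, and answers correct to any requested number $b$ of significant bits.

The boundary is set by the *tail number*: the largest $k$ such that one component of the joint primal graph of model and queries has $k$ disjoint $k$-vertex paths starting at queried variables. If it is bounded, a compiled model answers every query in time polynomial in the model, the query and $b$. This covers all queries on a constant number of variables, on every graph. Compilation is polynomial for each fixed graph, quasi-polynomial on balanced trees, and exponential in general. If the tail number is unbounded, then under the 3-uniform hyperclique hypothesis, no compilation that is polynomial for each graph keeps the exponent of the query time bounded.

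## 1 Introduction

A probabilistic model is usually built once and consulted many times. Think of a water network whose pressures, flows and valve states are tied together by physical and logical constraints. The network stays the same for years, but its operators keep asking new questions: how likely is it that the pressure at one station exceeds twice the pressure at a distant one? The events that matter are often rare, so the answers need small relative error.

Weighted model integration (WMI) [1] expresses such models and questions in one language, that of Satisfiability Modulo Theories (SMT). Zeng, Yan, Morettin, Vergari and Van den Broeck [15] showed that exact inference is #P-hard even on chains. They also proposed to spread its cost over many queries. Their algorithm MP-MI passes messages along a tree and reuses them for queries that *conform* to it, namely those on one variable or one edge.

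This leaves the reach of amortization open. The question about two distant stations does not conform. Even a conforming query requires a pass over a message, which on a chain can have exponentially many pieces. One would like to know when the hard part of inference can be moved offline altogether.

We answer this question for bounded domains, nonnegative weights built from polynomials, and answers with any requested number of significant bits. The answer is a graph parameter, the *tail number*, which counts disjoint long paths leaving the queried variables. We make three contributions.

1. **Hardness.** Under the hyperclique hypothesis, the exponent of the query time grows with the tail number, whatever polynomial time is spent on compilation (Theorem 1). This already happens for conjunctions of univariate queries on trees.
2. **Compilation.** Unconditionally, a bounded tail number gives polynomial query time, regardless of treewidth, diameter and conformity (Theorem 5). Compilation is polynomial for each fixed graph and quasi-polynomial on balanced trees. With the hardness result, this gives a conditional dichotomy for all classes of model and query graphs (Theorem 7).
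3. **Few atoms.** For any fixed numbers of variables and query atoms, polynomial-time compilation makes the exponent of the query time an absolute constant (Theorem 8).

Section 2 sets up the problem. Section 3 treats hardness and Section 4 compilation. Related work and examples follow, and complete proofs are in the Appendix.

## 2 Background

**Notation.** Running times count bit operations on a random access machine. We write $\mathrm{poly}(\cdot)$ for a polynomial of absolute degree, and $O_k(\cdot)$ when the constant depends on $k$.

**SMT formulas.** An *atom* is a linear inequality with integer coefficients and nonzero linear part. Formulas are in conjunctive normal form (CNF). The *primal graph* joins two variables when they share a clause. All variables are real, since Boolean ones can be replaced by real ones without changing this graph [14].

**Weighted model integration.** A *model* consists of a formula $\Delta$ on $n$ variables and a weight
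$$w(x)=\prod_{\ell:\,x\models\ell}w_\ell(x).$$
Unit clauses of $\Delta$ confine each variable to a bounded interval. The product runs over literals of $\Delta$. Each $w_\ell$ is a rational polynomial in the variables of $\ell$, with exponents written in unary. We assume $w\ge0$ wherever $\Delta$ holds. The clause indicators and the terms of $w$ are the *factors* of the model, and $N$ is its bit length.

A *query* is a formula $\Phi$, of bit length $|\Phi|$. Its value is
$$W(\Phi)=\int_{x\models\Delta\wedge\Phi}w(x)\,dx,$$
and its probability is $W(\Phi)/W(\top)$.

To *answer $\Phi$ to $b\ge1$ bits* is to output a rational within $2^{-b}W(\Phi)$ of $W(\Phi)$. In particular, zero must be reported exactly. We do not require the full fraction, because even the volume of a polytope can have superpolynomially many digits [12].

**Amortization.** A *workload* is a pair of graphs $(G,H)$ with $V(H)\subseteq V(G)$. Its models have variable set $V(G)$ and primal graph contained in $G$. Its queries use only variables of $H$ and have primal graph contained in $H$. The workload *conforms* if $H\subseteq G$.

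A *compiler* sees the workload and the model, and builds a data structure from which queries are later answered. The *query exponent* $e(G,H)$ is the infimum of all $c$ such that some compiler running in time polynomial in $N$ allows query time $O((N+|\Phi|+b)^c)$. The degree of the compiler's polynomial may depend arbitrarily on the workload. It can therefore afford exact inference, but not a table of all queries.

A class of workloads is *amortizable* if $e$ is bounded on it.

**Tails.** A *tail* is a path in $G\cup H$ with an endpoint in $V(H)$. The *tail number* $\tau(G,H)$ is the largest $k$ such that some connected component of $G\cup H$ contains $k$ vertex-disjoint tails with at least $k$ vertices each.

## 3 On the inherent hardness of amortization

A lower bound must withstand a compiler that has much more time than any single query. We use a standard assumption from fine-grained complexity [13].

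**Hyperclique hypothesis.** For every $K\ge4$ and $\varepsilon>0$, no $O(\nu^{K-\varepsilon})$-time algorithm decides whether a 3-uniform hypergraph on $\nu$ vertices has $K$ vertices all of whose triples are edges.

**Theorem 1.** *Under the hyperclique hypothesis, $e(G,H)=\Omega(\tau(G,H)^{1/3})$ as $\tau(G,H)\to\infty$, with an absolute constant. This holds for unweighted models, and even if one only has to decide whether $W(\Phi)>0$. For conforming workloads, it holds for queries that are conjunctions of univariate formulas.*

*Sketch of proof.* One tail writes a word of $K$ digits into a real variable. A tree carries this word to the other tails and rotates it at every step. Each of those tails guesses three of the digits and checks its guess as they pass through the leading position. The query accepts a guess when it is a hyperedge. The model does not depend on the hypergraph, so one small compiled model can test all blocks of a much larger hypergraph. See Appendix A.1. ∎

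Thus conformity is not sufficient for amortization. The next section shows that it is not necessary either.

## 4 Amortized inference via compilation

**General scheme.** We separate the queried variables from the deep part of the model by a small set $X$. The deep part is integrated offline into a function $F$ on $\mathbb R^X$. The shallow part and the query are integrated online into a function $g$. It remains to compute $\int Fg$. This is the main difficulty, because $F$ is too large to read at query time.

**Separators.** A *pseudo forest* on a vertex set is a rooted forest in which any two adjacent vertices of the set are an ancestor and a descendant. Its *height* is the largest number of vertices on a root-to-leaf path.

**Proposition 2.** *Let $\tau(G,H)\le k$, with $k\ge1$. In time $n^{O(k)}$, each component of $G\cup H$ can be partitioned into sets $X,Y,Z$ such that:*

- *$1\le|X|\le k(k+1)$;*
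- *$Z$ contains no vertex of $H$ and has no edge to $Y$;*
- *$Y$ has a pseudo forest of height at most $k$, which is also computed.*

**Marginals.** A *piecewise form* of a function is an identity $F=\sum_{j=1}^M \mathbf 1_{\sigma_j}p_j$, valid almost everywhere, with simplices $\sigma_j$ and rational polynomials $p_j$. It is *$L$-tame* if:

- $M\le2^L$;
- each $\sigma_j$ is given by inequalities with integer coefficients of absolute value at most $2^L$;
- each $p_j$ has degree at most $L$ and coefficients of absolute value at most $2^L$.

The denominators in the $p_j$ are unrestricted.

For a set $U$ of variables, a *$U$-circuit* is a minimal set of atoms whose coefficient vectors, restricted to $U$, are linearly dependent. An atom that does not mention $U$ is a circuit by itself.

**Proposition 3.** *Consider a product of factors of total size $N$ on variables $X\cup Y$, including their domain clauses. Let a pseudo forest on $Y$ of height at most $h$ be given. Suppose that $|X|\le\omega$, and that the variable set $U$ of every rooted subtree has fewer than $\omega$ outside neighbors and has $U$-circuits of at most $\gamma$ atoms, where $h,\omega,\gamma\ge1$.*

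*Then the integral of the product over $Y$ has a $\mathrm{poly}(N)$-tame piecewise form, computable in time $N^{O(\gamma\omega h)}$. One may take $\gamma=n+1$ or $\gamma=2^h$. If the primal graph on $Y$ is a forest of diameter $d$, one may take $\gamma=d+2$.*

**Moment tables.** The next proposition is the core of the algorithm. Its query time depends on the number of pieces only through $L\ge\log_2M$.

**Proposition 4.** *Fix $s$ and $r$. From an $L$-tame piecewise form of $F:\mathbb R^s\to\mathbb R$, one can build a data structure in time polynomial in $L$ and the size of the form, with the following property.*

*Given a polyhedron $P$ defined by $r$ inequalities with integer coefficients of absolute value at most $2^L$, and a monomial $x^\alpha$ of degree at most $L$, it returns $\int_Px^\alpha F(x)\,dx$ with additive error at most $2^{-L}$, in time $O_{s,r}(\mathrm{poly}(L))$.*

*Sketch of proof.* The integral is a sum of a huge number of rational functions of the coefficients of $P$. One point location determines the form of every term, and every denominator up to a factor of two. Each reciprocal can then be replaced by a short geometric series. The whole sum collapses into one polynomial, which is stored in advance. See Appendix A.4. ∎

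We call this structure a *moment table*. Algorithm 1 assembles the three steps.

> **Algorithm 1. Compiled WMI**
>
> **compile**$(\Delta,w,G,H)$. For each component of $G\cup H$:
> 1. Find $X,Y,Z$ (Proposition 2).
> 2. Integrate the factors that avoid $Y$ over $Z$, obtaining $F$ (Proposition 3).
> 3. Build moment tables for $F$ (Proposition 4).
>
> **answer**$(\Phi,b)$.
> 1. In each component, integrate the remaining factors and the clauses of $\Phi$ over $Y$, obtaining $g$ (Proposition 3).
> 2. Estimate $\int Fg$, with one table call per simplex and monomial of $g$.
> 3. Multiply the estimates, and round to zero if the result is small enough.

**Complexity.**

**Theorem 5.** *Fix $k\ge1$. For every workload with $\tau(G,H)\le k$, Algorithm 1 answers every query to $b$ bits in time*
$$O_k\big((N+|\Phi|+b)^{c_k}\big),\qquad c_k=2^{O(k)}.$$
*If $G\cup H$ is a forest, then $c_k=O(k^4)$. Compilation takes time $N^{O_k(n^3)}$ in general, and $N^{O_k((d+1)^2)}$ if $G$ is a forest of diameter $d$.*

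The query bound has no hidden dependence on the graph, and one compilation serves all query lengths and precisions. On trees of logarithmic diameter, compilation is quasi-polynomial, as is the known bound for one run of MP-MI.

A workload with $s$ queried variables has $\tau\le s$. Compiling once for the complete graph on each set of $s$ variables gives the following.

**Corollary 6.** *Fix $s$. Every model can be compiled, within the bounds of Theorem 5 for $k=s$, so that any query on any $s$ variables is answered to $b$ bits in time polynomial in $N+|\Phi|+b$.*

Theorems 1 and 5 together give the classification.

**Theorem 7.** *Under the hyperclique hypothesis, a class of workloads is amortizable if and only if its tail number is bounded.*

**Queries with few atoms.** The hard queries of Theorem 1 list many intervals for each variable. The number of atoms is essential to that hardness.

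**Theorem 8.** *Fix $n$ and $r$. Every model on $n$ variables can be compiled in time $N^{O_{n,r}(1)}$ so that every query with at most $r$ atoms is answered to $b$ bits in time $O_{n,r}(\mathrm{poly}(N+|\Phi|+b))$.*

These atoms may involve all variables and have arbitrarily long coefficients. For example, $r=2n$ covers interval evidence on every variable at once. The degree of the query time is absolute, but its leading constant depends on $n$ and $r$.

## 5 Related Work

The closest work is MP-MI [15] and its weighted extension [16]. Both amortize conforming queries on trees. Their answers are exact, and the cost of a query grows with the number of pieces in a message. Decision diagram methods [10] can integrate out variables once and reuse the result, but later queries operate on that diagram. Our query time is polynomial in the original model, however large its marginals become.

The hardness results of [15, 17] concern a single integral. Our gadget borrows their use of thin intervals to simulate integers. Proposition 3 is an auxiliary tool. It combines the interpolation scheme of [14] with the classical fact that integrals over parametric polytopes are piecewise polynomial.

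The separation of offline and online costs comes from knowledge compilation [2, 4], including its parameterized form [3]. We allow compiled forms as large as a polynomial in the cost of exact inference. Splitting an instance into blocks to overcome polynomial preprocessing is a known technique; see, for example, [7].

In computational geometry, Langerman [11] proved a linear lower bound, in an algebraic model, for exact halfplane area queries on a preprocessed polygon. Proposition 4 avoids this obstacle by returning a prescribed number of bits. It uses three known ideas: the point location of Dobkin and Lipton [6], the merging of many terms into one local expansion as in the fast multipole method [8], and the modular evaluation tables of Kedlaya and Umans [9].

## 6 Examples

We report no experiments. Instead, we apply the classification to the three benchmark families of [15] and to one family of unbounded treewidth.

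| Model graph | Queries | Tail number | Amortizable |
|---|---|---|---|
| Star | conforming, on all variables | $1$ | yes |
| Chain or complete ternary tree | arbitrary, on $s$ variables ($s$ fixed) | $\le s$ | yes |
| Chain | univariate formulas on all variables | $\lfloor\sqrt n\rfloor$ | no |
| Complete ternary tree | univariate formulas on all leaves | $\Theta(\log n)$ | no |
| Any graph, plus sensors adjacent only to $s$ hubs ($s$ fixed) | conforming, on all sensors and hubs | $\le s$ | yes |

The negative entries assume the hyperclique hypothesis. In the last row, every tail with at least two vertices contains a hub.

## 7 Conclusions

Under the hyperclique hypothesis, many disjoint long tails are the only structural obstacle to amortized WMI. Without them, the effect of treewidth and diameter on running time can be confined to compilation.

The polynomials in our compiler have high degree, and we make no claim of practicality. The exact query exponent also remains open. When $G\cup H$ is a forest, our conditional lower bound is $\Omega(\tau^{1/3})$ and our upper bound is $O(\tau^4)$. Closing this gap and finding the best trade-off between space and query time are natural next steps.

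## A Proofs

### A.1 THEOREM 1 (Many long tails prevent amortization)

Fix a workload with $\tau\ge64$ and put $K=\lfloor\tau^{1/3}\rfloor$. One component of $G\cup H$ contains $\binom K3+1$ disjoint tails, each with at least $2K+1$ vertices. Constants in $O(\cdot)$ may depend on the workload.

**The tree.** Contract each of these tails to a vertex, and take a minimal tree connecting the contracted vertices. One of its leaves is a tail $P_0$. Undoing the contractions gives a tree $T$ that contains all the tails. Exactly one edge of $T$ leaves $P_0$, at a vertex $\rho$.

The path $P_0$ has a subpath with $K$ edges ending at $\rho$. Delete the rest of $P_0$, and root $T$ at the other end of this subpath. Call its $K$ edges *writing* edges, and all other edges of $T$ *turning* edges.

Name the remaining tails $P_A$, where $A$ ranges over the 3-subsets of $\{1,\dots,K\}$. A vertex at distance $i$ below $\rho$ has *position* $1+(i\bmod K)$. Each $P_A$ has a descending subpath with at least $K$ vertices, so it contains every position.

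**States.** Let $q\ge2$ and $Q=q^K$. A *digit* is an element of $\{0,\dots,q-1\}$. A *tag* is a triple of digits, read as an integer $0\le t<q^3$. The *state* with tag $t$ and word $z_1\dots z_K$ is the integer $tQ+\sum_i z_iq^{K-i}$. Put
$$J_{t,z}=\big[\,tQ+zQ/q-\tfrac12,\ \ tQ+(z+1)Q/q-\tfrac12\,\big).$$
A real number within $1/4$ of a state lies in $J_{t,z}$ exactly when that state has tag $t$ and leading digit $z$.

**Constraints.** Variables in $T$ have domain $[-1,q^3Q]$, and the others have domain $[0,1]$. Write $x\approx y$ for $|x-y|\le\eta$, where $\eta=q^{-n}/4$. We impose the following.

1. At the root, $x\approx0$.
2. On a writing edge from $u$ to its child $v$: $x_v\approx qx_u+z$ for some digit $z$.
3. On a turning edge from $u$ to its child $v$: for some tags $t,t'$ and digit $z$,
$$x_u\in J_{t,z}\quad\text{and}\quad x_v\approx t'Q+q(x_u-tQ)-zQ+z.$$
If the edge lies in a tail, we require $t'=t$.
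4. At each $v\in P_A$ whose position is the $i$-th element of $A$: $x_v\in J_{t,z}$ for some $t,z$ such that $z$ is the $i$-th digit of $t$.
5. At an endpoint $v\in V(H)$ of each $P_A$: $x_v\in J_{t,z}$ for some $z$ and some $t\in E_A$. Here $E_A$ is a given set of tags.

The query consists of the constraints of type 5, together with those of types 2 and 3 on edges outside $G$. The model consists of the rest and does not depend on the sets $E_A$. If the workload conforms, the query has only constraints of type 5.

Each constraint is a Boolean combination of $m=O(q^7)$ atoms in at most two variables, with coefficients of $O(\log q)$ bits. These atoms have $O(m^2)$ realizable truth patterns, which can be listed from their line arrangement. One clause for each forbidden pattern gives an equivalent CNF. Hence the model and the query have size, and construction time, $O(q^a)$ for an absolute constant $a$.

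**Claim 9.** *$W(\Phi)>0$ if and only if some word $z_1\dots z_K$ satisfies $(z_i)_{i\in A}\in E_A$ for every $A$.*

*Proof.* Take a satisfying assignment. By induction from the root, a variable at depth $j$ is within
$$\eta(1+q+\dots+q^j)<1/4$$
of a state, and these states obey rules 1–3 with equality. Indeed, the interval $J_{t,z}$ reads the parent's state correctly, and one step multiplies the error by $q$ and adds at most $\eta$.

The writing edges put some word $z_1\dots z_K$ at $\rho$. Each turning edge moves the leading digit to the end. So a vertex of position $i$ has leading digit $z_i$. The tag is constant along $P_A$, and rule 4 forces it to be $(z_i)_{i\in A}$. Rule 5 puts it in $E_A$.

Conversely, take such a word. Give $P_A$ the tag $(z_i)_{i\in A}$, and all other vertices the tag $0$. Any errors in $[-\eta,\eta]$ in the corresponding relations of rules 1–3 give a satisfying assignment, by the same error bound. The map from errors to variables is affine and triangular with unit diagonal. So the volume is at least $(2\eta)^{|V(T)|}$. ∎

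**The reduction.** Suppose compilation takes time $O(q^f)$ on these models, with $f\ge1$, and the query time has exponent $c\ge1$. Given a hypergraph on $\nu$ vertices, set $q=\lceil\nu^{1/f}\rceil$ and compile the model once, in time $O(\nu)$.

Split the vertices into blocks of size $q$, padding with isolated vertices. For each ordered $K$-tuple of blocks, repetitions allowed, let $E_A$ list the triples of indices that form a hyperedge in the three blocks selected by $A$. By Claim 9, one query decides whether there is a hyperclique with one vertex in each block of the tuple.

Up to logarithmic factors, the total time is
$$O\big(\nu^3+(\nu/q)^Kq^{ac}\big).$$
If $ac<K$, this is $O(\nu^{K-\varepsilon})$ for some $\varepsilon>0$, contrary to the hypothesis. Hence $\max(e(G,H),1)\ge K/a$. ∎

### A.2 PROPOSITION 2 (Separators)

In a component, greedily choose disjoint tails with exactly $k+1$ vertices until none remains. Exhaustive search takes time $n^{O(k)}$. At most $k$ tails are chosen, since $\tau\le k$. Let $X$ be their union, or an arbitrary single vertex if none was chosen.

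Delete $X$. Let $Y$ be the union of the resulting components that meet $V(H)$, and let $Z$ be the rest. In each component of $Y$, run a depth-first search from a vertex of $H$. The search trees form a pseudo forest. Every root-to-leaf path is a tail avoiding $X$, so it has at most $k$ vertices. ∎

### A.3 PROPOSITION 3 (Marginals)

We first record a fact used here and in the next proof. Let $P=\{y\in\mathbb R^s:Ay\le a\}$ be bounded. A *basis* is a set $B$ of $s$ rows with $D_B=\det A_B\ne0$. Put $v_B=A_B^{-1}a_B$. The *slack* of row $j$ at $v_B$ is $a_j-A_jv_B$.

**Claim 10.** *The list of bases and the signs of all their slacks determine whether $P$ has positive volume. If it does, they determine a triangulation of $P$, given as a list of $(s+1)$-tuples of bases.*

*Proof.* The vertices of $P$ are the $v_B$ with no negative slack. Two bases give the same vertex exactly when they have the same tight rows. These incidences determine the face lattice, and hence the dimension.

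Order the vertices by their lexicographically first bases. Triangulate each face by joining its first vertex to the triangulations of those of its facets that avoid this vertex. This is the pulling triangulation [5], and it uses only the lattice and the order. ∎

For a simplex with vertices $v_0,\dots,v_s$, a change of variables gives
$$\int_{\mathrm{conv}(v_0,\dots,v_s)}y^\alpha dy=\pm\Pi_\alpha(v_0,\dots,v_s),\tag{1}$$
where the sign is that of the determinant in
$$\Pi_\alpha=\det(v_1-v_0,\dots,v_s-v_0)\int_{\lambda\ge0,\ \sum\lambda_i\le1}\Big(v_0+\sum_i\lambda_i(v_i-v_0)\Big)^\alpha d\lambda .$$
This is a polynomial of degree at most $|\alpha|+s$. For fixed $s$, the absolute values of its coefficients sum to $2^{O(|\alpha|+1)}$.

**Shape of the messages.** For $y\in Y$, let $U$ be the variable set of its subtree. The *message* $F_y$ is the integral over $U$ of the factors that mention $U$. It is a function of fewer than $\omega$ outside variables $x$.

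Write the atoms of those factors as $A_jx_U\le a_j(x)$, with $a_j$ affine. A $U$-circuit with dependency $\sum_j\lambda_jA_j=0$ defines the affine function $\sum_j\lambda_ja_j(x)$. The zero sets of the nonconstant such functions form an arrangement $\mathcal A_y$. It has $N^{O(\gamma)}$ hyperplanes, with $\mathrm{poly}(N)$-bit coefficients by Cramer's rule.

**Claim 11.** *On each open cell of $\mathcal A_y$, the message $F_y$ is a polynomial of degree at most $2N$.*

*Proof.* Atoms that do not mention $U$ have constant truth values on the cell. Fix truth values for the others that satisfy the clauses. Up to a null set, they define a polytope in $\mathbb R^U$, on which the integrand is one polynomial in $(x,x_U)$.

Each $v_B$ is affine in $x$. The slack at $v_B$ of a row $j\notin B$ is a multiple of the function of the unique circuit in $B\cup\{j\}$. So its sign is constant on the cell, and Claim 10 gives one triangulation for the whole cell. The determinants in (1) are continuous and nonzero there, so their signs are constant too.

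Thus (1) gives a polynomial in $x$, of degree at most the total degree of the weights plus $|U|$. Sum over the truth values. ∎

**Computing the messages.** Proceed from the leaves upward. Enumerate the $N^{O(\gamma\omega)}$ open cells of $\mathcal A_y$. In each cell, choose a product grid with $2N+1$ points per coordinate and $\mathrm{poly}(N)$-bit entries.

At a grid point, $F_y$ is a one-dimensional integral over $y$ of the children's messages and the factors whose deepest variable in $Y$ is $y$. The line of integration is not contained in a hyperplane of a child. Indeed, if such a hyperplane does not involve $y$, its circuit is also a $U$-circuit, so the hyperplane belongs to $\mathcal A_y$.

We can therefore sort the breakpoints on the line and integrate a polynomial on each interval. Interpolation on the grid recovers $F_y$ on the cell. One level of the forest multiplies bit lengths by at most $N^{O(\gamma\omega)}$, so the total time is $N^{O(\gamma\omega h)}$.

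Finally, multiply the root messages and the factors on $X$, and triangulate the cells of their common arrangement inside the domain of $X$. This gives $N^{O(\gamma\omega)}$ simplices with $\mathrm{poly}(N)$-bit descriptions. The marginal is bounded by $2^{\mathrm{poly}(N)}$ in absolute value. Interpolation on a grid of spacing $2^{-\mathrm{poly}(N)}$ gives a bound of the same form on its coefficients. Since we may assume $\gamma,\omega\le n+1$, the form is $\mathrm{poly}(N)$-tame.

**Sizes of circuits.** The bound $n+1$ is immediate.

For the bound $2^h$, take a $U$-circuit and drop the coordinate of the root $y$ of $U$. Its space of dependencies now has dimension at most two and contains a vector of full support. This space has a basis of vectors with minimal support. So the circuit is a union of at most two $(U\setminus\{y\})$-circuits. An atom mentions at most one child subtree. Hence each of these circuits is a single atom or a circuit for one child subtree, and induction gives $2^h$.

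For the last bound, suppose the primal graph on $Y$ is a forest, and take a circuit with at least two atoms. By minimality, its atoms connect the variables of $U$ that they mention into a tree, say on $m$ vertices. The circuit has at most $m+1$ atoms. Choose one for each of the $m-1$ edges, leaving at most two. Every leaf must occur in a second atom. If $m\ge3$, no atom contains two leaves, so there are at most two leaves. The tree is therefore a path, and $m+1\le d+2$. ∎

### A.4 PROPOSITION 4 (Moment tables)

In this proof, constants in $O(\cdot)$ depend on $s$ and $r$. Let $\theta\in\mathbb Z^{r(s+1)}$ list the coefficients of $P$, and let $I_\alpha(\theta)=\int_Px^\alpha F$.

**Step 1: types.** Each polytope $\sigma_j\cap P$ has $s+1+r$ inequalities. For each set $B$ of $s$ of them, Cramer's rule gives $v_B=u_B/D_B$ whenever $D_B\ne0$. Here $D_B$ and the entries of $u_B$ are integer polynomials in $\theta$. Let $\mathcal D$ contain, for every $j$:

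- all determinants $D_B$;
- all slacks at $v_B$, multiplied by $D_B$;
- for all tuples $(B_0,\dots,B_s)$, the determinant with rows $(D_{B_i},u_{B_i})$.

These are $O(M)$ integer polynomials of degree $O(1)$ with $O(L)$-bit coefficients. On an allowed $\theta$, their values are integers of absolute value at most $2^E$, where $E=O(L)$.

The *type* of $\theta$ is the list of signs of $D(\theta)$ and $D(\theta)\pm2^i$, for all $D\in\mathcal D$ and $0\le i\le E$. By Claim 10, the type determines a triangulation of every $\sigma_j\cap P$ of positive volume. It also determines the signs in (1). Writing $p_j=\sum_\beta p_{j\beta}x^\beta$, we get one formula valid for all $\theta$ of a given type:
$$I_\alpha(\theta)=\sum_j\ \sum_{(B_0,\dots,B_s)}\ \sum_\beta\ \pm\,p_{j\beta}\,\Pi_{\alpha+\beta}(v_{B_0},\dots,v_{B_s}).\tag{2}$$

**Step 2: one polynomial per type.** For each denominator $D=D_B$ in (2), the type gives a sign $\epsilon$ and an integer $i\ge0$ with $\epsilon2^{-i}D(\theta)\in(\frac12,1]$. For an integer $J$, define
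$$\tilde v_B=u_B\cdot\epsilon2^{-i}\sum_{t=0}^{J-1}\big(1-\epsilon2^{-i}D\big)^t .$$
This is a vector of polynomials in $\theta$. On the given type,
$$\tilde v_B=v_B\big(1-(1-\epsilon2^{-i}D)^J\big),$$
so it approximates $v_B$ with relative error at most $2^{-J}$.

The vertices in (2) lie in the simplices $\sigma_j$, so their coordinates are at most $2^{O(L)}$ in absolute value. Each $\Pi_{\alpha+\beta}$ has degree $O(L)$, and thus Lipschitz constant $2^{O(L^2)}$ on that range. There are $2^{O(L)}$ terms, and $|p_{j\beta}|\le2^L$.

Substituting $\tilde v_B$ for $v_B$ therefore changes (2) by at most $2^{O(L^2)-J}$. Choose $J=O(L^2)$ so that this is at most $2^{-L-1}$. The result is a single polynomial in the $O(1)$ variables $\theta$. It has degree $O(L^3)$ and coefficients of absolute value $2^{O(L^4)}$.

Each of its $L^{O(1)}$ monomials is at most $2^{O(L^4)}$ in absolute value on allowed inputs. So we can round the coefficients to multiples of $2^{-J'}$, with $J'=O(L^4)$, at a further error of at most $2^{-L-1}$. We obtain an integer polynomial $R$, depending only on the type and on $\alpha$, such that
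$$|2^{-J'}R(\theta)-I_\alpha(\theta)|\le2^{-L},\qquad |R(\theta)|\le2^{O(L^4)}.\tag{3}$$

**Step 3: finding the type.** Use the monomials in $\theta$, up to the largest degree in $\mathcal D$, as new coordinates. The type is then determined by the position of a point relative to $m=O(ML)$ hyperplanes in constant dimension.

In fixed dimension, $m$ hyperplanes can be preprocessed in polynomial time into a search tree of depth $O(\log m)$, each leaf of which determines all $m$ signs [6]. The construction projects the vertical hyperplanes and all pairwise intersections to one dimension lower and locates the point there recursively. It then does a binary search among the hyperplanes above the cell found.

Each of the constantly many projections increases bit lengths by a constant factor. So the tests are linear forms with $O(L)$-bit coefficients. Since $\log m=O(L)$, a search takes time $O(\mathrm{poly}(L))$.

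For each leaf and each $\alpha$, compute $R$ from the signs at that leaf. If those signs are inconsistent, no allowed $\theta$ reaches the leaf, and its content does not matter.

**Step 4: evaluation.** Direct evaluation of $R$ would take time whose exponent depends on $s$ and $r$. Following [9], we use tables instead.

Take the first $O(L^4)$ primes, enough that their product exceeds twice the bound on $|R(\theta)|$ in (3). Each is $O(L^5)$. For each such prime $p$, store $R\bmod p$ at every point of $\mathbb F_p^{r(s+1)}$. For fixed $s$ and $r$, all this preprocessing is polynomial.

To answer a call, find the leaf, reduce $\theta$ modulo each prime, and read one entry per prime. Recover $R(\theta)$ by Chinese remaindering and return $2^{-J'}R(\theta)$. This takes time $O(\mathrm{poly}(L))$, with an absolute exponent. ∎

### A.5 THEOREM 5 (Bounded tail number)

Put $N'=N+|\Phi|+b$. We first reduce relative error to additive error.

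**Claim 12.** *Either $W(\Phi)=0$, or $W(\Phi)\ge\delta$ for an explicit $\delta=2^{-\mathrm{poly}(N')}$.*

*Proof.* Suppose $W(\Phi)>0$. Then the arrangement of all atoms has an open cell on which $\Delta\wedge\Phi$ holds and $w$ is a nonzero polynomial $p\ge0$. The cell contains a cube $C$ with $\mathrm{poly}(N')$-bit rational corners.

The coefficients of $p$ have a common denominator of $\mathrm{poly}(N')$ bits, and its degree is at most $N$. Integrating monomial by monomial shows that $\int_Cp^2$ is a positive rational with denominator at most $2^{\mathrm{poly}(N')}$. Also $\max_Cp\le2^{\mathrm{poly}(N')}$. Hence
$$W(\Phi)\ge\int_Cp\ge\frac{\int_Cp^2}{\max_Cp}\ge2^{-\mathrm{poly}(N')}.\qquad∎$$

It is therefore enough to estimate $W(\Phi)$ within $2^{-b}\delta/4$, and to output zero when the estimate is below $\delta/2$.

**Compilation.** In each component of $G\cup H$, take $X,Y,Z$ from Proposition 2 and put $s=|X|=O(k^2)$. Let $F$ be the integral over $Z$ of the model factors in this component that avoid $Y$. Compute it by Proposition 3.

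- In general, use a path on $Z$ as the pseudo forest. Then $\gamma,\omega,h\le n+1$, and the time is $N^{O(n^3)}$.
- If $G$ is a forest of diameter $d$, root the trees of $G[Z]$. Then $h\le d+1$, $\gamma\le d+2$ and $\omega\le s+2$. The time is $N^{O_k((d+1)^2)}$.

Let $\Lambda$ be the bit length of the resulting form. Store the form. For every $L\le\Lambda$ for which it is $L$-tame, also build a moment table with $r=s+1$. This raises the compilation time to a power depending only on $k$.

**Answering a query.** Let $g$ be the integral over $Y$ of the remaining model factors, the clauses of $\Phi$ in this component, and a second copy of the domain clauses of $X$. By Proposition 2, none of these mentions $Z$.

Apply Proposition 3 with $h=k$, $\omega=O(k^2)$ and $\gamma=2^k$. It computes $g$ in time ${N'}^{\,2^{O(k)}}$. If $G\cup H$ is a forest, the trees on $Y$ have diameter less than $2k$. We can then take $\gamma=O(k)$, and the time is ${N'}^{\,O(k^4)}$.

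Write $g=\sum_j\mathbf 1_{\sigma_j}\sum_\alpha g_{j\alpha}x^\alpha$. By Fubini's theorem, the component contributes
$$I=\int Fg=\sum_{j,\alpha}g_{j\alpha}\int_{\sigma_j}x^\alpha F(x)\,dx,\tag{4}$$
and $W(\Phi)$ is the product of these contributions.

The form of $g$ is $\mathrm{poly}(N')$-tame, and $|I|\le2^{\mathrm{poly}(N')}$. So an error of $2^{-L}$ in each integral of (4) changes the product by at most $2^{\mathrm{poly}(N')-L}$. Choose $L=\mathrm{poly}(N')$ so that this is at most $2^{-b}\delta/4$ and all the forms are $L$-tame.

If $L\le\Lambda$, obtain each integral from the moment table. If $L>\Lambda$, the whole form of $F$ has fewer than $L$ bits. Then compute each integral exactly, by intersecting simplices and using (1), in time $O_k(L^{O(s)})$.

In both cases the total time has the stated exponent. ∎

### A.6 THEOREM 8 (Queries with few atoms)

Apply Proposition 3 with $Y=\varnothing$. In time $N^{O(n)}$, it gives a $\mathrm{poly}(N)$-tame form of $F=w\cdot\mathbf 1_\Delta$ on $\mathbb R^n$, with polynomials of degree at most $2N$.

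Up to a null set, a query with at most $r$ atoms is a disjoint union of at most $2^r$ polyhedra, one for each satisfying truth pattern. By Claim 12, it suffices to compute $\int_PF$ for each of them within $2^{-L}$, for a suitable $L=r+\mathrm{poly}(N+|\Phi|+b)$.

Exact evaluation by (1) uses $N^{O_{n,r}(1)}$ arithmetic operations on numbers of $N^{O_{n,r}(1)}L$ bits. So it takes time $\Lambda\cdot\mathrm{poly}(L)$ for some $\Lambda=N^{O_{n,r}(1)}$.

At compile time, build moment tables for every $L\le\Lambda$ for which the form is $L$-tame. At query time, use a table if $L\le\Lambda$. Otherwise evaluate exactly, in time $\Lambda\cdot\mathrm{poly}(L)\le\mathrm{poly}(L)$. In both cases the exponent is absolute. ∎
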